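# Sharp Weyl and Mirsky Type Bounds for the Hyperbolic Quadratic Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2014 Liang and Li proved Weyl type and Mirsky type perturbation bounds for the hyperbolic quadratic eigenvalue problem (HQEP) $(\lambda^2A+\lambda B+C)x=0$. Their Mirsky type bound for the eigenvalues of one type allows a small change in $C$ only, carries a factor 2, and is governed by a spectral gap. They asked whether the factor can be dropped and the gap replaced by the minimum $\chi$, over unit vectors, of the square root of the discriminant. In this paper we settle the question. Assuming only that both problems are hyperbolic, we obtain a bound with constant 1, in every unitarily invariant norm, for changes of any size in all of $A$, $B$, and $C$. For changes in $C$ alone, and for general changes in the spectral norm, we obtain stronger bounds that are attained. The gap can be replaced by $\chi$ when $A=I$, but not in general. The price of the replacement is a factor of at most $1+\pi^{-1}\ln\kappa_2(A)$, and for the trace norm the coefficient $\pi^{-1}$ is optimal. For changes in $C$ we also find the best factor for each order and norm, and the best trace norm factor under a bound on the cross ratio of the extreme eigenvalues.

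**Key words.** Hyperbolic quadratic eigenvalue problem, eigenvalue perturbation, Mirsky's theorem, unitarily invariant norm, sharp constant

**AMS subject classifications.** 15A18, 15A22, 15A42, 15A60, 65F15

## 1 Introduction

Consider the quadratic eigenvalue problem

$$\boldsymbol Q(\lambda)x=0,\qquad \boldsymbol Q(\lambda)=\lambda^2A+\lambda B+C,$$

where $A,B,C$ are $n\times n$ Hermitian matrices and $A$ is positive definite. It is *hyperbolic* if

$$\varsigma(x)^2:=(x^{\rm H}Bx)^2-4(x^{\rm H}Ax)(x^{\rm H}Cx)>0\quad\text{for all }x\ne0.$$

We then take $\varsigma(x)>0$. Overdamped mechanical systems are the standard examples [4]. The $2n$ eigenvalues are real and fall into a neg-type group and a pos-type group:

$$\lambda_1^-\le\cdots\le\lambda_n^-<\lambda_1^+\le\cdots\le\lambda_n^+,\qquad \Lambda_\pm:=\operatorname{diag}(\lambda_1^\pm,\dots,\lambda_n^\pm).$$

Two natural measures of hyperbolicity are

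$$\gamma=(\lambda_1^+-\lambda_n^-)\lambda_{\min}(A),\qquad \chi=\min_{\|x\|_2=1}\varsigma(x).$$

Always $\chi\ge\gamma$, and $\chi/\gamma$ can be arbitrarily large, even when $A=I$.

Let $\widetilde{\boldsymbol Q}$ be a second hyperbolic polynomial of order $n$. We mark its quantities with a tilde, write $\Delta C=\widetilde C-C$ and so on, and put $\chi_\varsigma=\min\{\chi,\tilde\chi\}$. Liang and Li [7, Theorem 4.1] bounded $\|\Delta\Lambda_\pm\|_2$ in terms of $\chi_\varsigma$ for sufficiently small perturbations. For a general unitarily invariant norm, they proved in [7, Theorem 4.2] that if

$$\Delta A=\Delta B=0,\qquad \|\Delta C\|_2<\frac{\chi_\varsigma^2}{4\|A\|_2},\tag{1.1}$$

then

$$\|\Delta\Lambda_\pm\|_{\rm ui}\le c\,\frac{\|\Delta C\|_{\rm ui}}{\min\{\gamma,\tilde\gamma\}},\tag{1.2}$$

with $c=1$ for semidefinite $\Delta C$ and $c=2$ otherwise. They left open whether (1.2) can be strengthened to

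$$\|\Delta\Lambda_\pm\|_{\rm ui}\le\frac{\|\Delta C\|_{\rm ui}}{\chi_\varsigma}.\tag{1.3}$$

For changes in all three coefficients, [7] also gives Frobenius norm bounds, and a bound on all $2n$ eigenvalues together that involves the eigenvector matrices of a linearization. Relative bounds based on linearization were later obtained by Truhar and Miodragović [9] and, for more general Hermitian quadratics, by Benner, Liang, Miodragović, and Truhar [1]. When $A=I$ and $B=0$, (1.3) follows from Mirsky's theorem and the square root inequality of van Hemmen and Ando [6]. We know of no earlier result that decides (1.3) in general.

We will introduce a quantity $\delta=\max\{\gamma,\chi/\eta\}$, where

$$1\le\eta\le\min\Big\{n,\ 1+\frac1\pi\ln\kappa_2(A),\ 1+\frac1\pi\ln\frac{\lambda_n^+-\lambda_1^-}{\lambda_1^+-\lambda_n^-}\Big\}.\tag{1.4}$$

Let $\xi=\|\Lambda_\pm\|_2$ and $\tilde\xi=\|\widetilde\Lambda_\pm\|_2$ for the type in question. With no restriction on the size of the perturbation, we will

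- prove, for any two hyperbolic polynomials of order $n$, that
$$\|\Delta\Lambda_\pm\|_{\rm ui}\le\frac{\xi\tilde\xi\,\|\Delta A\|_{\rm ui}+\frac12(\xi+\tilde\xi)\|\Delta B\|_{\rm ui}+\|\Delta C\|_{\rm ui}}{(\delta\tilde\delta)^{1/2}};$$
- improve the denominator to $\frac12(\delta+\tilde\delta)$ when $\Delta A=\Delta B=0$, and to $\frac12(\chi+\tilde\chi)$ for the spectral norm, with equality possible in both cases;
- show that in the Schatten $p$-norm the cost of using $\chi$ is only of order $\max\{\eta,\tilde\eta\}^{1/p}$.

Thus (1.2) always holds with $c=1$, and (1.3) holds when $A$ is a multiple of $I$. In the opposite direction, for changes in $C$ alone, we will

- show that the spectral norm is the only unitarily invariant norm for which (1.3) holds for all HQEPs;
- show that the coefficient $1/\pi$ in (1.4) is optimal for the trace norm, and find the exact trace norm constant under a bound on the cross ratio of $\lambda_1^-,\lambda_n^-,\lambda_1^+,\lambda_n^+$.

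Section 2 collects known facts and defines $\eta$. Section 3 estimates the normalized eigenvector matrices, which is where the logarithms arise. The perturbation bounds are proved in section 4, and their sharpness in section 5. Section 6 contains concluding remarks. Appendix A recalls a commutator inequality that we need.

**Notation.** The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, the smallest being $\sigma_{\min}(X)$, and $\kappa_2(X)=\|X\|_2\|X^{-1}\|_2$. The spectral, Frobenius, trace, and Schatten $p$-norms are $\|X\|_2$, $\|X\|_{\rm F}$, $\|X\|_{\rm tr}$, and $\|X\|_{(p)}$. A unitarily invariant norm $\|\cdot\|_{\rm ui}$ is normalized to agree with $\|\cdot\|_2$ on matrices of rank one. The symbols $\succ$ and $\succeq$ refer to the positive semidefinite order. We write $\iota=\sqrt{-1}$, $\operatorname{Re}X=\frac12(X+X^{\rm H})$, and $t_+=\max\{t,0\}$. Ky Fan's dominance theorem, Mirsky's theorem, and von Neumann's trace inequality can be found in [2].

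## 2 Hyperbolic quadratic matrix polynomial

From now on $\boldsymbol Q$ is hyperbolic. For $x\neq 0$, the roots of $x^{\rm H}\boldsymbol Q(\lambda)x$ are the Rayleigh quotients

$$\rho_\pm(x)=\frac{-x^{\rm H}Bx\pm\varsigma(x)}{2\,x^{\rm H}Ax}.$$

The next two theorems are known. For the origins of the first, see also [5, 8].

**Theorem 2.1** ([7, Theorems 2.1, 2.5, 3.2]).

1. *There is $\lambda_0\in\mathbb R$ with $\boldsymbol Q(\lambda_0)\prec0$.*
2. *$\lambda_1^\pm=\min_x\rho_\pm(x)$ and $\lambda_n^\pm=\max_x\rho_\pm(x)$. In particular, every $\lambda_0$ as in item 1 lies in $(\lambda_n^-,\lambda_1^+)$.*
3. *There are nonsingular $U_\pm=[u_1^\pm,\dots,u_n^\pm]$, with $U_+^{-1}U_-$ unitary, such that $Z=\begin{bmatrix}U_+&U_-\\U_+\Lambda_+&U_-\Lambda_-\end{bmatrix}$ satisfies*
$$Z^{\rm H}\begin{bmatrix}-C&0\\0&A\end{bmatrix}Z=\begin{bmatrix}\Lambda_+&0\\0&-\Lambda_-\end{bmatrix},\qquad Z^{\rm H}\begin{bmatrix}B&A\\A&0\end{bmatrix}Z=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.\tag{2.1}$$
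*Moreover $\boldsymbol Q(\lambda_i^\pm)u_i^\pm=0$, $\varsigma(u_i^\pm)=1$, and $\|U_\pm\|_2^2\le1/\gamma$.*

In particular, $U=U_+$ and $\Lambda=\Lambda_+$ satisfy

$$AU\Lambda^2+BU\Lambda+CU=0,\tag{2.2a}$$

$$U^{\rm H}BU+U^{\rm H}AU\Lambda+\Lambda U^{\rm H}AU=I.\tag{2.2b}$$

For $X\in\mathbb C^{n\times k}$ of rank $k$, the polynomial $\boldsymbol Q_X(\lambda)=X^{\rm H}\boldsymbol Q(\lambda)X$ is hyperbolic. Its quantities will carry the subscript $X$. Let $\tau_X$ be the sum of its $k$ pos-type eigenvalues. This sum depends only on the column space of $X$.

**Theorem 2.2** ([7, Theorem 3.5]; for $k=1$, [4]). *For $1\le i_1<\cdots<i_k\le n$,*

$$\sum_{j=1}^k\lambda_{i_j}^+=\min_{\substack{\mathcal X_1\subset\cdots\subset\mathcal X_k\\ \dim\mathcal X_j=i_j}}\ \max_{\substack{X=[x_1,\dots,x_k],\ x_j\in\mathcal X_j\\ \operatorname{rank}X=k}}\tau_X .$$

We now define the quantities that appear in our bounds. Let $L\ge0$ be given by the cross ratio

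$$\sinh^2\frac L2=\frac{(\lambda_n^+-\lambda_1^+)(\lambda_n^--\lambda_1^-)}{(\lambda_1^+-\lambda_n^-)(\lambda_n^+-\lambda_1^-)}.\tag{2.3}$$

The arithmetic-geometric mean inequality, applied to the numerator, gives

$$L\le\ln\frac{\lambda_n^+-\lambda_1^-}{\lambda_1^+-\lambda_n^-},\tag{2.4}$$

with equality when the two groups of eigenvalues have the same width.

**Definition 2.1.** A finite system of weights $w_i\ge0$ and nodes $t_i\in\mathbb R$ is *admissible* if

$$\sum_iw_i\operatorname{sech}(t-t_i)\le1\quad\text{for all }t\in\mathbb R.$$

For $\ell\ge0$, let $h(\ell)$ be the supremum of $\sum_iw_i$ over admissible systems with nodes in $[0,\ell]$. Set

$$\eta=\min\Big\{n,\ h(L),\ 1+\frac1\pi\ln\kappa_2(A)\Big\},\qquad \delta=\max\Big\{\gamma,\frac\chi\eta\Big\}.$$

Together with (2.4), the following lemma gives (1.4).

**Lemma 2.1.** *Equally spaced nodes with spacing $d>0$ and weights $d/(\pi+d)$ are admissible. The function $h$ is nondecreasing, and*

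$$\max\{1,\ell/\pi\}\le h(\ell)\le1+\ell/\pi .$$

*Proof.* For $0<y<1$, the set $\{s:\operatorname{sech}(t-s)>y\}$ is an interval. The number of nodes in it is at most one more than its length divided by $d$. Integrating over $y$ and using $\int_{\mathbb R}\operatorname{sech}=\pi$, we get $\sum_i\operatorname{sech}(t-t_i)\le1+\pi/d$. This is the first claim. Letting $d\to0$ gives $h(\ell)\ge\ell/\pi$, and a single node gives $h(\ell)\ge1$. Monotonicity is clear.

For $s\ge0$ let $\theta=2\arctan e^{-s}\in(0,\pi/2]$. Then

$$\int_s^\infty\operatorname{sech}t\,dt=\theta\le\frac\pi2\sin\theta=\frac\pi2\operatorname{sech}s .$$

Hence every $t_i\in[0,\ell]$ satisfies

$$1\le\frac1\pi\int_0^\ell\operatorname{sech}(t-t_i)\,dt+\frac12\operatorname{sech}(0-t_i)+\frac12\operatorname{sech}(\ell-t_i).$$

Multiply by $w_i$, sum over $i$, and use admissibility to get $\sum_iw_i\le\ell/\pi+1$. $\square$

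**Lemma 2.2.** *If $X^{\rm H}X=I_k$, then the eigenvalues of $\boldsymbol Q_X$ of type $\pm$ lie in $[\lambda_1^\pm,\lambda_n^\pm]$. Moreover $\chi_X\ge\chi$ and $\delta_X\ge\delta$.*

*Proof.* The discriminant and Rayleigh quotients of $\boldsymbol Q_X$ at $y$ are those of $\boldsymbol Q$ at $Xy$. This gives $\chi_X\ge\chi$ and, by item 2 of Theorem 2.1, the inclusion. The eigenvalues of $X^{\rm H}AX$ lie between the extreme ones of $A$, so $\gamma_X\ge\gamma$ and $\kappa_2(X^{\rm H}AX)\le\kappa_2(A)$. The right-hand side of (2.3) is nondecreasing in $\lambda_n^\pm$ and nonincreasing in $\lambda_1^\pm$, so $L_X\le L$. Therefore $\eta_X\le\eta$ and $\delta_X\ge\delta$. $\square$

## 3 Norms of the eigenvector matrices

The main result of this section replaces $\gamma$ by $\delta$ in the last inequality of Theorem 2.1.

**Theorem 3.1.** *For a hyperbolic $\boldsymbol Q$ of order $n$,*

$$\|U_\pm\|_{\rm F}^2\le\frac n\chi,\qquad \|U_\pm\|_2^2\le\frac1\delta\le\frac\eta\chi .$$

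The proof needs two lemmas. Since $U_+^{-1}U_-$ is unitary, we may set

$$G:=U_+U_+^{\rm H}=U_-U_-^{\rm H}.$$

The first lemma is the standard resolvent expansion. It identifies $G$ with the sum of the residues of $\boldsymbol Q(z)^{-1}$ at the pos-type eigenvalues, an object familiar from the factorization theory of self-adjoint pencils [8].

**Lemma 3.1.** *If $z$ is not an eigenvalue, then*

$$\boldsymbol Q(z)^{-1}=U_+(zI-\Lambda_+)^{-1}U_+^{\rm H}-U_-(zI-\Lambda_-)^{-1}U_-^{\rm H}.\tag{3.1}$$

*Proof.* By (2.1),

$$\begin{bmatrix}-C-zB&-zA\\-zA&A\end{bmatrix}^{-1}=Z\begin{bmatrix}(\Lambda_+-zI)^{-1}&0\\0&-(\Lambda_--zI)^{-1}\end{bmatrix}Z^{\rm H}.$$

The Schur complement of $A$ in the matrix being inverted is $-\boldsymbol Q(z)$. Compare the $(1,1)$ blocks. $\square$

**Lemma 3.2.** *Let $\|x\|_2=1$ and $z=\lambda_0+\iota r$, with $\lambda_0\in\mathbb R$ and $r>0$. Put $a=x^{\rm H}Ax$, $b=x^{\rm H}\boldsymbol Q'(\lambda_0)x$, and $g=-x^{\rm H}\boldsymbol Q(\lambda_0)x$. Then*

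$$|x^{\rm H}\boldsymbol Q(z)x|^2=(ar^2+g)^2+b^2r^2=(ar^2-g)^2+\varsigma(x)^2r^2.\tag{3.2}$$

*Consequently,*

$$\|\boldsymbol Q(z)^{-1}\|_2\le\frac1{\chi\operatorname{Im}z}\quad\text{whenever }\operatorname{Im}z>0.\tag{3.3}$$

*Proof.* We have $x^{\rm H}\boldsymbol Q(z)x=-(ar^2+g)+\iota br$ and $\varsigma(x)^2=b^2+4ag$, which give (3.2). For (3.3), use $\|\boldsymbol Q(z)x\|_2\ge|x^{\rm H}\boldsymbol Q(z)x|\ge\chi r$. $\square$

*Proof of Theorem 3.1.* From $1=\varsigma(u_i^\pm)\ge\chi\|u_i^\pm\|_2^2$ we get the Frobenius norm bound, and hence $\chi\|G\|_2\le n$. Theorem 2.1 gives $\|G\|_2\le1/\gamma$. Two estimates remain.

*Step 1: $\chi\|G\|_2\le1+\pi^{-1}\ln\kappa_2(A)$.* Let $a_1=\lambda_{\max}(A)$ and $a_2=\lambda_{\min}(A)$. Fix $0<\theta<\chi$ and set $r_j=\theta/(2a_j)$, so that $r_2/r_1=\kappa_2(A)$.

On unit vectors, the discriminant of $\boldsymbol Q(\lambda)+\frac{\theta^2}{4a_1}I$ is at least $\chi^2-\theta^2>0$. This polynomial is therefore hyperbolic, and Theorem 2.1 provides $\lambda_0$ with

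$$\boldsymbol Q(\lambda_0)\prec-\frac{\theta^2}{4a_1}I=-a_1r_1^2I.$$

In particular $\lambda_n^-<\lambda_0<\lambda_1^+$. By (3.1),

$$-\operatorname{Re}\big[\boldsymbol Q(\lambda_0+\iota r)^{-1}\big]=\sum_{\pm}\sum_{i=1}^n\frac{|\lambda_i^\pm-\lambda_0|}{(\lambda_i^\pm-\lambda_0)^2+r^2}\,u_i^\pm(u_i^\pm)^{\rm H}.$$

The integral of the right-hand side over $r\in(0,\infty)$ is $\pi G$. Thus

$$\pi\|G\|_2\le\int_0^\infty\|\boldsymbol Q(\lambda_0+\iota r)^{-1}\|_2\,dr.\tag{3.4}$$

For a unit vector $x$, we bound $q=|x^{\rm H}\boldsymbol Q(\lambda_0+\iota r)x|$ from below by means of (3.2). Here $a_2\le a\le a_1$, $g\ge a_1r_1^2$, and $\varsigma(x)\ge\theta$.

1. If $r\le r_1$, then $g-ar^2\ge a_1(r_1^2-r^2)\ge0$. Hence
$$q^2\ge a_1^2(r_1^2-r^2)^2+\theta^2r^2=a_1^2(r^2+r_1^2)^2.$$
2. If $r_1\le r\le r_2$, we use $q\ge\theta r$.
3. If $r\ge r_2$, we claim that $q\ge ar^2+\theta^2/(4a)$. When $g\ge\theta^2/(4a)$, this follows from the first expression in (3.2). Otherwise $g<\theta^2/(4a)\le ar^2$, and the second expression gives
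$$q^2\ge\Big(ar^2-\frac{\theta^2}{4a}\Big)^2+\theta^2r^2=\Big(ar^2+\frac{\theta^2}{4a}\Big)^2 .$$
The function $a\mapsto ar^2+\theta^2/(4a)$ increases for $a\ge\theta/(2r)$, and $a_2\ge\theta/(2r)$. Hence $q\ge a_2(r^2+r_2^2)$.

These lower bounds do not depend on $x$, so their reciprocals bound the integrand in (3.4). The three ranges contribute at most $\pi/(2\theta)$, $\theta^{-1}\ln\kappa_2(A)$, and $\pi/(2\theta)$. Let $\theta\to\chi$ to finish this step.

*Step 2: $\chi\|G\|_2\le h(L)$.* Suppose first that $L>0$. By (2.3), the increasing quadruples

$$(-e^L,-1,1,e^L)\quad\text{and}\quad(\lambda_1^-,\lambda_n^-,\lambda_1^+,\lambda_n^+)$$

have the same cross ratio. So a real Möbius map $m(\zeta)=(p_1\zeta+p_2)/(p_3\zeta+p_4)$ takes the first to the second. It preserves cyclic order, so we may assume $p_1p_4-p_2p_3=1$, and

$$\lambda_i^\pm=m(\pm e^{t_i^\pm})\quad\text{for some }t_i^\pm\in[0,L].$$

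Direct calculation shows that

$$\operatorname{Im}m(\zeta)=|m'(\zeta)|\operatorname{Im}\zeta,\qquad \frac{m'(\zeta)}{m(\zeta)-m(\nu)}=\frac1{\zeta-\nu}-\frac{p_3}{p_3\zeta+p_4}.\tag{3.5}$$

Take a unit vector $y$ and let $w_i^\pm=|y^{\rm H}u_i^\pm|^2$. Then $\sum_iw_i^+=\sum_iw_i^-=y^{\rm H}Gy$. Because these two sums agree, the last term of (3.5) cancels when we substitute into (3.1):

$$f(\zeta):=m'(\zeta)\,y^{\rm H}\boldsymbol Q(m(\zeta))^{-1}y=\sum_i\frac{w_i^+}{\zeta-e^{t_i^+}}-\sum_i\frac{w_i^-}{\zeta+e^{t_i^-}}.$$

By (3.3) and (3.5), $|f(\zeta)|\le1/(\chi\operatorname{Im}\zeta)$ in the upper half plane. Hence, for all real $t$,

$$\frac12\sum_\pm\sum_iw_i^\pm\operatorname{sech}(t-t_i^\pm)=-e^t\operatorname{Re}f(\iota e^t)\le\frac1\chi .$$

So the weights $\frac12\chi w_i^\pm$ at the nodes $t_i^\pm$ are admissible. Their sum is $\chi\,y^{\rm H}Gy$, which is therefore at most $h(L)$.

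If $L=0$, apply the same argument to slightly larger intervals containing the two groups of eigenvalues. This gives $\chi\|G\|_2\le h(\ell)$ for arbitrarily small $\ell>0$, and $h(\ell)\to1=h(0)$ by Lemma 2.1. $\square$

## 4 Perturbation analysis

### 4.1 Setting the stage

In this section $\boldsymbol Q$ and $\widetilde{\boldsymbol Q}$ are any two hyperbolic polynomials of order $n$. Their convex combinations need not be hyperbolic. Fix ${\rm typ}\in\{+,-\}$ and set

$$\xi=\|\Lambda_{\rm typ}\|_2,\qquad\tilde\xi=\|\widetilde\Lambda_{\rm typ}\|_2,\qquad\hat\eta=\max\{\eta,\tilde\eta\},$$

$$\epsilon_{\rm ui}=\xi\tilde\xi\,\|\Delta A\|_{\rm ui}+\frac{\xi+\tilde\xi}2\|\Delta B\|_{\rm ui}+\|\Delta C\|_{\rm ui}.$$

We write $\epsilon_2$ and $\epsilon_{(p)}$ for this quantity in the spectral and Schatten norms.

Passing from $\boldsymbol Q(\lambda)$ to $\boldsymbol Q(-\lambda)$ negates the eigenvalues and exchanges their types. It preserves $\gamma$, $\chi$, $\eta$, and, by (3.1), $G$. All proofs will therefore be given for ${\rm typ}=+$.

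For an index set $\mathbb J\subseteq\{1,\dots,n\}$ with $k\ge1$ elements, Theorem 2.2 applied to both polynomials yields

$$\inf_{X^{\rm H}X=I_k}\Delta\tau_X\ \le\ \sum_{i\in\mathbb J}\Delta\lambda_i^+\ \le\ \sup_{X^{\rm H}X=I_k}\Delta\tau_X .\tag{4.1}$$

This reduction to traces is the one used in [7, Lemma 4.5].

### 4.2 Perturbation bounds in the spectral norm

**Theorem 4.1.** *For hyperbolic $\boldsymbol Q$ and $\widetilde{\boldsymbol Q}$ of order $n$,*

$$\|\Delta\Lambda_{\rm typ}\|_2\le\frac{2\,\epsilon_2}{\chi+\tilde\chi}.\tag{4.2}$$

*Proof.* For $q(\lambda)=a\lambda^2+b\lambda+c$, consider the polar form

$$q[\lambda,\mu]:=a\lambda\mu+\tfrac12b(\lambda+\mu)+c=q(\lambda)+\tfrac12q'(\lambda)(\mu-\lambda),$$

which is symmetric in $\lambda$ and $\mu$. Given a unit vector $x$, let $q=x^{\rm H}\boldsymbol Qx$, $\tilde q=x^{\rm H}\widetilde{\boldsymbol Q}x$, $\rho=\rho_+(x)$, and $\tilde\rho=\tilde\rho_+(x)$. Then

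$$q[\rho,\tilde\rho]=\tfrac12\varsigma(x)(\tilde\rho-\rho),\qquad \tilde q[\rho,\tilde\rho]=\tfrac12\tilde\varsigma(x)(\rho-\tilde\rho).$$

Subtracting, we obtain the exact formula

$$\tilde\rho-\rho=-\frac{2\,x^{\rm H}\big[\rho\tilde\rho\,\Delta A+\frac12(\rho+\tilde\rho)\Delta B+\Delta C\big]x}{\varsigma(x)+\tilde\varsigma(x)}.$$

Since $|\rho|\le\xi$ and $|\tilde\rho|\le\tilde\xi$, the case $k=1$ of (4.1) gives (4.2). $\square$

**Remark 4.1.** The right-hand side of (4.2) is no larger than any of the five bounds in [7, Theorem 4.1]. Thus the smallness conditions, the second order terms, and the factor $(1-\epsilon_a)^{-1}$ in that theorem can all be removed.

### 4.3 Perturbation bounds in unitarily invariant norms

The following theorem is our main result.

**Theorem 4.2.** *Let $\boldsymbol Q$ and $\widetilde{\boldsymbol Q}$ be hyperbolic of order $n$, and let $\|\cdot\|_{\rm ui}$ be any unitarily invariant norm.*

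1. *In general,*
$$\|\Delta\Lambda_{\rm typ}\|_{\rm ui}\le\|U_+\|_2\|\widetilde U_+\|_2\,\epsilon_{\rm ui}\le\frac{\epsilon_{\rm ui}}{(\delta\tilde\delta)^{1/2}}.\tag{4.3}$$
2. *If $\Delta A=\Delta B=0$, then*
$$\|\Delta\Lambda_{\rm typ}\|_{\rm ui}\le\frac{2\,\|\Delta C\|_{\rm ui}}{\delta+\tilde\delta}\le\min\Big\{\frac2{\gamma+\tilde\gamma},\ \frac{2\hat\eta}{\chi+\tilde\chi}\Big\}\|\Delta C\|_{\rm ui}.\tag{4.4}$$
*In particular, (1.2) holds with $c=1$, and (1.3) holds if $A$ is a multiple of $I$.*

We prepare for the proof with two lemmas. The first is a matrix version of the exact formula in the proof of Theorem 4.1. A Sylvester equation for the full linearization was used in [7, Theorem A.2]. Ours involves one type only, and its solution $W$ is automatically an expansion.

**Lemma 4.1.** *Write $U=U_+$ and $\Lambda=\Lambda_+$, and likewise for $\widetilde{\boldsymbol Q}$. For $M\in\mathbb C^{n\times n}$ let $\langle M\rangle=\widetilde U^{\rm H}MU$. Define*

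$$N=AU\Lambda U^{-1}+\tfrac12(B+\widetilde B)+\widetilde U^{-\rm H}\widetilde\Lambda\widetilde U^{\rm H}\widetilde A,\qquad W=\langle N\rangle,$$

$$R=\widetilde\Lambda\langle\Delta A\rangle\Lambda+\tfrac12\big(\widetilde\Lambda\langle\Delta B\rangle+\langle\Delta B\rangle\Lambda\big)+\langle\Delta C\rangle .$$

*Then*

1. *$\operatorname{Re}N=\frac12(G^{-1}+\widetilde G^{-1})$ and $\sigma_{\min}(W)\ge1$;*
2. *$W\Lambda-\widetilde\Lambda W=R$;*
3. *$\operatorname{trace}\widetilde\Lambda-\operatorname{trace}\Lambda=-\operatorname{trace}(P_2\Delta A+P_1\Delta B+P_0\Delta C)$, where*
$$P_2=U\Lambda W^{-1}\widetilde\Lambda\widetilde U^{\rm H},\qquad P_1=\tfrac12U(W^{-1}\widetilde\Lambda+\Lambda W^{-1})\widetilde U^{\rm H},\qquad P_0=UW^{-1}\widetilde U^{\rm H}=N^{-1}.$$

*Proof.* Equation (2.2b) says that $B+2\operatorname{Re}(AU\Lambda U^{-1})=G^{-1}$. Adding the same identity for $\widetilde{\boldsymbol Q}$ gives the formula for $\operatorname{Re}N$. For $y\ne0$, put $x=Uy$ and $\tilde y=\widetilde U^{-1}x$. Then

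$$\|\tilde y\|_2\|Wy\|_2\ge\operatorname{Re}(\tilde y^{\rm H}Wy)=\operatorname{Re}(x^{\rm H}Nx)=\tfrac12\big(\|y\|_2^2+\|\tilde y\|_2^2\big)\ge\|\tilde y\|_2\|y\|_2 .$$

So $\|Wy\|_2\ge\|y\|_2$, which completes item 1.

By (2.2a), and by the conjugate transpose of its analogue for $\widetilde{\boldsymbol Q}$,

$$\langle A\rangle\Lambda^2=-\langle B\rangle\Lambda-\langle C\rangle,\qquad \widetilde\Lambda^2\langle\widetilde A\rangle=-\widetilde\Lambda\langle\widetilde B\rangle-\langle\widetilde C\rangle .\tag{4.5}$$

Since $W=\langle A\rangle\Lambda+\frac12\langle B+\widetilde B\rangle+\widetilde\Lambda\langle\widetilde A\rangle$, we have

$$W\Lambda-\widetilde\Lambda W=\langle A\rangle\Lambda^2-\widetilde\Lambda^2\langle\widetilde A\rangle+\widetilde\Lambda\langle\Delta A\rangle\Lambda+\tfrac12\langle B+\widetilde B\rangle\Lambda-\tfrac12\widetilde\Lambda\langle B+\widetilde B\rangle .$$

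Substituting (4.5) gives item 2. For item 3, take the trace of $W^{-1}R=\Lambda-W^{-1}\widetilde\Lambda W$ and permute factors cyclically. $\square$

**Lemma 4.2.** *Suppose $\Delta A=\Delta B=0$. Let $\beta=2/(\delta+\tilde\delta)$, and let $\alpha$ be either $\beta$ or $2/(\chi+\tilde\chi)$. Then for all $t\ge0$,*

$$\sum_{i=1}^n\big(|\Delta\lambda_i^+|-\alpha t\big)_+\le\beta\sum_{j=1}^n\big(\sigma_j(\Delta C)-t\big)_+ .\tag{4.6}$$

*Proof.* Let $X^{\rm H}X=I_k$ and apply Lemma 4.1 to $\boldsymbol Q_X$ and $\widetilde{\boldsymbol Q}_X$. Since $\Delta\tau_X$ is real and $\Delta C$ is Hermitian,

$$\Delta\tau_X=-\operatorname{trace}(P\Delta C),\qquad P=X\operatorname{Re}(N_X^{-1})X^{\rm H}.$$

Put $H=\operatorname{Re}N_X=\frac12(G_X^{-1}+\widetilde G_X^{-1})$, and write $N_X=H^{1/2}(I+\iota K)H^{1/2}$ with $K$ Hermitian. Then

$$0\prec\operatorname{Re}(N_X^{-1})=H^{-1/2}(I+K^2)^{-1}H^{-1/2}\preceq H^{-1}.$$

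Theorem 3.1 and Lemma 2.2 give $H\succeq\frac12(\delta+\tilde\delta)I$. Hence $0\preceq P\preceq\beta I$ and $\operatorname{trace}P\le\beta k$.

Next, with $\theta=\chi/(\chi+\tilde\chi)$,

$$H=\frac{\chi+\tilde\chi}2\Big[\theta(\chi G_X)^{-1}+(1-\theta)(\tilde\chi\widetilde G_X)^{-1}\Big].$$

By the same two results, $\chi G_X$ and $\tilde\chi\widetilde G_X$ have trace at most $k$. The function $M\mapsto\operatorname{trace}M^{-1}$ is convex on positive definite matrices, so $\operatorname{trace}H^{-1}\le2k/(\chi+\tilde\chi)$. Thus $\operatorname{trace}P\le\alpha k$ for both choices of $\alpha$.

Let $\omega_1,\dots,\omega_n$ be the eigenvalues of $-\Delta C$. For either sign,

$$\pm\Delta\tau_X=\operatorname{trace}\big(P(\mp\Delta C-tI)\big)+t\operatorname{trace}P\le\beta\sum_j(\pm\omega_j-t)_++\alpha kt .$$

Apply (4.1) with $\mathbb J=\{i:\pm\Delta\lambda_i^+>\alpha t\}$ to obtain

$$\sum_i(\pm\Delta\lambda_i^+-\alpha t)_+\le\beta\sum_j(\pm\omega_j-t)_+ .$$

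This is also true when $\mathbb J$ is empty. The sum of the inequalities for the two signs is (4.6). $\square$

*Proof of Theorem 4.2.* By Lemma 4.1 and Theorem A.1,

$$\|\Delta\Lambda_+\|_{\rm ui}\le\|R\|_{\rm ui}\le\|U_+\|_2\|\widetilde U_+\|_2\,\epsilon_{\rm ui}.$$

Theorem 3.1 now gives item 1.

For item 2, use (4.6) with $\alpha=\beta$ and $t=\sigma_k(\Delta C)$. The sum of the $k$ largest $|\Delta\lambda_i^+|$ is at most

$$\beta kt+\sum_i\big(|\Delta\lambda_i^+|-\beta t\big)_+\le\beta\sum_{j=1}^k\sigma_j(\Delta C).$$

This holds for every $k$, so Ky Fan's dominance theorem gives the first inequality in (4.4). The second follows from the definition of $\delta$. Finally, $\hat\eta=1$ when $\kappa_2(A)=1$. $\square$

**Remark 4.2.**

1. Since $\|Z\|_2^2\ge\|[U_+,U_-]\|_2^2=2\|U_+\|_2^2$, adding (4.3) over the two types recovers [7, Theorem 4.3] in the case $\Delta A=0$.
2. If $\Delta A=\Delta B=0$, we may apply (4.4) after a congruence with $A^{-1/2}$. With $\varrho=\min_x[\rho_+(x)-\rho_-(x)]$, this gives a bound free of logarithms:
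$$\|\Delta\Lambda_\pm\|_{\rm ui}\le\frac{2\,\|A^{-1/2}\Delta CA^{-1/2}\|_{\rm ui}}{\varrho+\tilde\varrho}.$$

### 4.4 Perturbation bounds in the Frobenius and Schatten norms

The factor $\hat\eta$ is present in (4.4) and absent from (4.2). The next theorem describes the transition between the two.

**Theorem 4.3.** *Let $\boldsymbol Q$ and $\widetilde{\boldsymbol Q}$ be hyperbolic of order $n$, and let $1\le p<\infty$. Then*

$$\|\Delta\Lambda_{\rm typ}\|_{(p)}\le\frac{(2\hat\eta)^{1/p}}{(\chi\tilde\chi)^{1/2}}\,\epsilon_{(p)}.\tag{4.7}$$

*If $\Delta A=\Delta B=0$, then*

$$\|\Delta\Lambda_{\rm typ}\|_{(p)}\le\frac{2\,\hat\eta^{1/p}}{\chi+\tilde\chi}\,\|\Delta C\|_{(p)}.\tag{4.8}$$

*Proof.* For finite families of nonnegative numbers,

$$\sum_i(x_i-t)_+\le c\sum_j(y_j-t)_+\ \text{ for all }t\ge0\quad\Longrightarrow\quad\sum_ix_i^p\le c\sum_jy_j^p .\tag{4.9}$$

For $p=1$, take $t=0$. For $p>1$, integrate against $p(p-1)t^{p-2}\,dt$.

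Take $\alpha=2/(\chi+\tilde\chi)$ in (4.6) and divide by $\alpha$. Since $\beta/\alpha\le\hat\eta$, (4.9) gives (4.8).

For (4.7), put instead $\alpha=(\chi\tilde\chi)^{-1/2}$ and $\beta=(\delta\tilde\delta)^{-1/2}\le\hat\eta\alpha$. Let

$$c_2=\xi\tilde\xi,\qquad c_1=\tfrac12(\xi+\tilde\xi),\qquad c_0=1,\qquad \mu_j=c_2\sigma_j(\Delta A)+c_1\sigma_j(\Delta B)+c_0\sigma_j(\Delta C).$$

Given $X^{\rm H}X=I_k$, let $P_0,P_1,P_2$ be the matrices of Lemma 4.1 for $\boldsymbol Q_X$ and $\widetilde{\boldsymbol Q}_X$. We have $\|W_X^{-1}\|_2\le1$. So Theorem 3.1 and Lemma 2.2 give, for $s=0,1,2$,

$$\|XP_sX^{\rm H}\|_2\le c_s\beta,\qquad\|XP_sX^{\rm H}\|_{\rm tr}\le c_s\|U_X\|_{\rm F}\|\widetilde U_X\|_{\rm F}\le c_s\alpha k .$$

Define $\nu_1,\dots,\nu_n\in[0,\beta]$ by $\nu_1+\cdots+\nu_j=\min\{j\beta,\alpha k\}$. The sum of the $j$ largest singular values of $XP_sX^{\rm H}$ is at most $c_s(\nu_1+\cdots+\nu_j)$. By von Neumann's trace inequality and summation by parts, for $t\ge0$,

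$$|\Delta\tau_X|\le\sum_j\nu_j\mu_j\le\beta\sum_j(\mu_j-t)_++\alpha kt .$$

Apply (4.1) to the two sets $\{i:\pm\Delta\lambda_i^+>\alpha t\}$ and add the results:

$$\sum_i\big(|\Delta\lambda_i^+|-\alpha t\big)_+\le2\beta\sum_j(\mu_j-t)_+ .$$

Divide by $\alpha$ and use (4.9). Minkowski's inequality gives $(\sum_j\mu_j^p)^{1/p}\le\epsilon_{(p)}$, and (4.7) follows. $\square$

## 5 Examples and sharpness

**Example 5.1.** Let $\boldsymbol Q=(\lambda^2-s^2/4)I$ and $\widetilde{\boldsymbol Q}=(\lambda^2-\tilde s^2/4)I$, where $s,\tilde s>0$. Then $\gamma=\chi=\delta=s$ and

$$\Delta\Lambda_+=\tfrac12(\tilde s-s)I=-\frac{2\,\Delta C}{s+\tilde s}.$$

So (4.2) and (4.4) are equalities, the latter in every norm. In particular, $2/(\gamma+\tilde\gamma)$ cannot be decreased for any pair of distinct values $\gamma,\tilde\gamma$.

**Example 5.2.** Let $\boldsymbol Q=\operatorname{diag}\big((\lambda+\varepsilon)(\lambda-1),\,(\lambda+1)(\lambda-\varepsilon)\big)$ with $0<\varepsilon<1$. Here $A=I$, $\gamma=2\varepsilon$, and $\delta=\chi=2\sqrt\varepsilon$. For small indefinite $\Delta C$, (4.4) improves (1.2) by a factor of about $2/\sqrt\varepsilon$.

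**Example 5.3.** This example disproves (1.3). Let $\Delta A=\Delta B=0$ and

$$A=\begin{bmatrix}1&1\\1&3\end{bmatrix},\qquad B=0,\qquad C=-\begin{bmatrix}1&-1\\-1&3\end{bmatrix},\qquad\Delta C=-\begin{bmatrix}0.14&0\\0&0\end{bmatrix}.$$

For a unit vector $x$, with $a=|x_1|^2$ and $b=|x_2|^2$,

$$\tfrac14\varsigma(x)^2\ge(a+3b)^2-4ab=1+8b^2,$$

with equality at $x=[1,0]^{\rm T}$. So $\chi=2$. Also $\tilde\chi\ge2$ because $\Delta C\preceq0$. Condition (1.1) holds since $0.14<1/(2+\sqrt2)$.

The squares of the pos-type eigenvalues are the eigenvalues of $-A^{-1}C$, which has trace $4$ and determinant $1$. For $-A^{-1}\widetilde C$ these numbers are $4.21$ and $1.21$. Hence $\operatorname{trace}\Lambda_+=\sqrt6$ and $\operatorname{trace}\widetilde\Lambda_+=\sqrt{6.41}$, so that

$$\|\Delta\Lambda_+\|_{\rm tr}\ge\sqrt{6.41}-\sqrt6>0.082>0.07=\frac{\|\Delta C\|_{\rm tr}}{\chi_\varsigma}.$$

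**Example 5.4.** Let $\boldsymbol Q$ be any hyperbolic polynomial whose pos-type eigenvalues are simple. Take $\Delta A=\Delta B=0$ and $\Delta C=-\theta yy^{\rm H}$, with $\|y\|_2=1$ and $\theta>0$. By (2.2b), $(u_i^+)^{\rm H}\boldsymbol Q'(\lambda_i^+)u_i^+=1$. The first order formula for a simple eigenvalue [7, (4.11)] therefore reads

$$\Delta\lambda_i^+=\theta\,|y^{\rm H}u_i^+|^2+O(\theta^2).\tag{5.1}$$

If $y$ is a dominant eigenvector of $G$, then $\|\Delta\Lambda_+\|_{\rm tr}/\|\Delta C\|_{\rm tr}\to\|U_+\|_2^2$ as $\theta\to0$. Thus, for the trace norm, the first inequality in (4.3) is attained to first order at every such $\boldsymbol Q$.

To measure how badly (1.3) can fail, define, for hyperbolic pairs with $\Delta A=\Delta B=0$ and $\Delta C\ne0$,

$$r_{\rm ui}=\frac{\chi_\varsigma\|\Delta\Lambda_+\|_{\rm ui}}{\|\Delta C\|_{\rm ui}}.$$

**Theorem 5.1.** *The following statements hold for such pairs.*

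1. *For each order $n$ and each unitarily invariant norm, $\sup r_{\rm ui}=\|I_n\|_{\rm ui}$. Hence (1.3) holds for all pairs of order $n$ only for the spectral norm.*
2. *Let $\ell>0$. Over pairs of all orders with $\max\{L,\widetilde L\}\le\ell$,*
$$\sup r_{\rm tr}=h(\ell),\qquad \tfrac14h(\ell)^{1/p}\le\sup r_{(p)}\le h(\ell)^{1/p}\quad(1\le p<\infty).$$
3. *Over pairs of all orders with $\kappa_2(A)\le\kappa$,*
$$\sup r_{\rm tr}=\Big(\frac1\pi+o(1)\Big)\ln\kappa\quad\text{as }\kappa\to\infty .$$

*All three statements remain true if we also require that $B=0$, that $\Delta C$ has rank one, and that (1.1) holds.*

The lower bounds come from turning an admissible system into an HQEP.

**Lemma 5.1.** *Let weights $w_1,\dots,w_n>0$ and nodes $t_1<\cdots<t_n$ be admissible, and let $\varepsilon>0$. There are a hyperbolic $\boldsymbol Q$ of order $n$ and a unit vector $y$ such that*

$$B=0,\qquad L=t_n-t_1,\qquad\kappa_2(A)\le e^{t_n-t_1}\Big(1+\varepsilon^{-1}\sum_iw_i\Big),$$

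*and, for $\Delta C=-\theta yy^{\rm H}$ and every unitarily invariant norm,*

$$\liminf_{\theta\to0^+}r_{\rm ui}\ge\frac{\|\operatorname{diag}(w_1,\dots,w_n)\|_{\rm ui}}{1+\varepsilon}.$$

*Proof.* Let $v=[\sqrt{w_1},\dots,\sqrt{w_n}]^{\rm T}$, $U=(vv^{\rm T}+\varepsilon I)^{1/2}$, and $D=\operatorname{diag}(e^{t_1},\dots,e^{t_n})$. Set

$$A=\tfrac12U^{-1}D^{-1}U^{-1},\qquad B=0,\qquad C=-\tfrac12U^{-1}DU^{-1}.$$

This polynomial is hyperbolic because $A\succ0\succ C$. Its eigenvalues $\pm e^{t_i}$ are simple. The columns $u_i$ of $U$ are eigenvectors, and $u_i^{\rm T}\boldsymbol Q'(e^{t_i})u_i=1$. The value of $L$ follows from (2.3), and the bound on $\kappa_2(A)$ from $\kappa_2(A)\le\kappa_2(D)\kappa_2(U)^2$.

Let $S_t=\operatorname{diag}(\operatorname{sech}(t-t_i))$. Then $(e^tA-e^{-t}C)^{-1}=US_tU$, and by admissibility

$$\|US_tU\|_2=\|S_t^{1/2}(vv^{\rm T}+\varepsilon I)S_t^{1/2}\|_2\le v^{\rm T}S_tv+\varepsilon\le1+\varepsilon .$$

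Since $B=0$, we have $\varsigma(x)=\min_tx^{\rm H}(e^tA-e^{-t}C)x$. Hence $\chi\ge1/(1+\varepsilon)$, and $\tilde\chi\ge\chi$ whenever $\Delta C\preceq0$.

Finally take $y=v/\|v\|_2$. Then $Uy=(\|v\|_2^2+\varepsilon)^{1/2}y$, so $|y^{\rm H}u_i|^2\ge w_i$. The conclusion follows from (5.1). $\square$

*Proof of Theorem 5.1.* For small $\theta$, the pairs in Lemma 5.1 meet the additional requirements in the last sentence of the theorem. All lower bounds below use these pairs.

For item 1, Theorem 4.1 gives

$$\|\Delta\Lambda_+\|_{\rm ui}\le\|I_n\|_{\rm ui}\|\Delta\Lambda_+\|_2\le\|I_n\|_{\rm ui}\frac{\|\Delta C\|_{\rm ui}}{\chi_\varsigma}.$$

Conversely, apply Lemma 5.1 to $n$ nodes with spacing $d$ and weights $d/(\pi+d)$, and let $d\to\infty$ and $\varepsilon\to0$. Since $\|X\|_2\le\|X\|_{\rm ui}\le\|I_n\|_{\rm ui}\|X\|_2$, only the spectral norm has $\|I_n\|_{\rm ui}=1$.

For item 2, the upper bounds follow from (4.8), since $\hat\eta\le h(\ell)$. For the lower bound in the trace norm, take any admissible system in $[0,\ell]$, merge equal nodes, and discard zero weights. Given $0<s<1$, replace $t_i$ by $(1-s)t_i$ and $w_i$ by $e^{-s\ell}w_i$. The system stays admissible because $\ln\operatorname{sech}$ is 1-Lipschitz. Lemma 5.1 now gives $L<\ell$, and so $\widetilde L<\ell$ for small $\theta$. Let $s,\varepsilon\to0$ to get $\sup r_{\rm tr}\ge h(\ell)$.

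For the Schatten norms, take $n=\lceil\ell/\pi\rceil$ nodes with spacing $\pi$ and weights $\frac12$. Then $L=(n-1)\pi<\ell$ and $h(\ell)\le1+n\le2n$. Hence

$$\sup r_{(p)}\ge\tfrac12n^{1/p}\ge\tfrac14h(\ell)^{1/p}.$$

For item 3, (4.4) gives $r_{\rm tr}\le1+\pi^{-1}\ln\kappa$. Conversely, fix $d,\varepsilon>0$, and let $n$ be the largest integer with $e^{nd}(1+n/\varepsilon)\le\kappa$. Then $nd/\ln\kappa\to1$ as $\kappa\to\infty$. With spacing $d$ and weights $d/(\pi+d)$, Lemma 5.1 gives $\kappa_2(A)\le\kappa$ and

$$\sup r_{\rm tr}\ge\frac{nd}{(\pi+d)(1+\varepsilon)}.$$

Divide by $\ln\kappa$, let $\kappa\to\infty$, and then let $d,\varepsilon\to0$. $\square$

## 6 Concluding remarks

We have shown that the eigenvalues of each type of an HQEP obey a Mirsky type bound with constant 1 under any Hermitian change of the three coefficients that leaves the problem hyperbolic. The question of Liang and Li has a two-part answer. The factor 2 in (1.2) is never needed. The gap can be replaced by $\chi_\varsigma$ for monic problems, while in general this costs a logarithmic factor that cannot be avoided.

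Several questions remain open.

- When $A$ or $B$ changes, we have proved the bound (4.3) with the geometric mean of $\delta$ and $\tilde\delta$. We do not know whether the arithmetic mean can be used there too, or whether the factor $2^{1/p}$ in (4.7) is needed.
- In terms of $\kappa_2(A)$, the best trace norm constant has been determined only asymptotically.
- Lemma 4.1 rests on the polar form of a quadratic. Hyperbolic polynomials of higher degree appear to need another identity.

## A Digression: a commutator inequality

The following theorem combines an inequality of Bhatia, Davis, and Kittaneh [3] with Mirsky's theorem. We include a short proof for completeness.

**Theorem A.1** ([3]). *Let $\Lambda$ and $\widetilde\Lambda$ be real diagonal $n\times n$ matrices with nondecreasing diagonal entries, and let $W\in\mathbb C^{n\times n}$ satisfy $\sigma_{\min}(W)\ge1$. Then*

$$\|\Lambda-\widetilde\Lambda\|_{\rm ui}\le\|W\Lambda-\widetilde\Lambda W\|_{\rm ui}.$$

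*Proof.* Write $W=V\Gamma$ with $V$ unitary and $\Gamma\succeq I$. Put $R=W\Lambda-\widetilde\Lambda W$ and $E=\Lambda-V^{\rm H}\widetilde\Lambda V$. Then $V^{\rm H}R=\Gamma\Lambda-(V^{\rm H}\widetilde\Lambda V)\Gamma$, and so

$$\Gamma E+E\Gamma=V^{\rm H}R+R^{\rm H}V.$$

Solving this Lyapunov equation gives

$$E=\int_0^\infty e^{-t\Gamma}\big(V^{\rm H}R+R^{\rm H}V\big)e^{-t\Gamma}\,dt .$$

Hence $\|E\|_{\rm ui}\le2\|R\|_{\rm ui}\int_0^\infty e^{-2t}\,dt=\|R\|_{\rm ui}$. By Mirsky's theorem, $\|\Lambda-\widetilde\Lambda\|_{\rm ui}\le\|E\|_{\rm ui}$. $\square$
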